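# Growing Resolvable Designs for Distributed Computing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Coded MapReduce on a resolvable design uses $k$ parallel classes of $q$ servers and only $q^{k-1}$ files. We ask how much data must move when one server joins each class and the enlarged cluster must run the same protocol with $(q+1)^{k-1}$ files. For $k\ge3$, replacing the single parity-check code modulo $q$ by the one modulo $q+1$ moves at least a sixth of the data set, however large $q$ is. For prime powers $q\ge k$, we construct an enlarged design from the parity of the degree of an interpolating polynomial. With this design it suffices to broadcast what the new servers must store, which is at most a fraction $k/(q+1)$ of the data set. This meets a lower bound that holds for all coded protocols on a shared link. For a prime power $q\ge3$ the bound can be met if and only if $k\le q$, and for fixed $k$ it can be met for all large $q$. For $k\ge3$ we also show that, once $q$ is sufficiently large, a suitably designed cluster can grow indefinitely within a factor of two of the bound at every step. Finally, for fixed $k\ge3$, the least total download is $(2k-1)/q+O(q^{-2})$ times the size of the data set.

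**Index Terms**—MapReduce, resolvable designs, data rebalancing, Latin hypercubes, prolongation, MDS codes.

## I. Introduction

The Shuffle phase of a MapReduce job can be shortened by storing each file on several servers and multicasting coded packets [2]. Konstantinidis and Ramamoorthy [1] obtain most of this gain with far fewer files than [2]. They place the files according to a resolvable design generated by a single parity-check (SPC) code over $\mathbb Z_q$. Since $q$ need not be prime, their scheme with replication $k$ is available on $K=kq$ servers for every $q$.

A cluster seldom keeps one size for the lifetime of its data. The next size available to this scheme is $k(q+1)$, reached by adding one server to each parallel class. The new servers will hold at most a fraction $k/(q+1)$ of the data, so one would expect the change to be cheap. However, the parity checks modulo $q$ and modulo $q+1$ have little in common. For $k\ge3$, passing from one to the other moves a constant fraction of the data.

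The Shuffle protocol does not need the group structure. It runs on any Latin hypercube, and this leaves room to choose the larger design. We therefore ask: *can a resolvable design be enlarged by broadcasting nothing but the data that the new servers must store?*

In this work we answer this question for every prime power $q$, and for every $q$ that is large relative to $k$. For example, a cluster with $k=4$ and $q=101$ can be enlarged by broadcasting 3.9% of its data, and no protocol does better.

## II. Background, Related Work and Summary of Contributions

The designs of [1] were developed for coded caching by Tang and Ramamoorthy [3]. Both papers fix the number of nodes.

The goal of moving only what a new server needs goes back to consistent hashing [4]. The closest formulation to ours is the coded data rebalancing of Krishnan, Lalitha and Natarajan [5], who add and remove nodes over a broadcast link while preserving the structure of a replicated database. Their placement uses every subset of nodes of the given size. Cyclic placements are treated in [6]. Related concerns appear in the transition waste of elastic computing [7] and in dynamic coded distributed computing [8]. Our additional requirement is that the enlarged cluster keep both the coding gain and the small file count of [1].

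For $k=3$ our designs are Latin squares. Adding a symbol along a transversal is the classical operation of *prolongation* [9]. Deriyenko and Dudek [10] extend it to near-transversals, and Curtin [11] adapts it to generalizations of nets. Dukes and Mendelsohn [12] study the overlap between Latin squares of different orders. We claim no novelty for the three-class construction. We are not aware of a counterpart for general $k$.

### A. Summary of contributions

Throughout, one server joins each class and the old servers stay in their classes.

- We give a lower bound on the broadcast load that holds for all coded protocols. An explicit design meets it when $q\ge k$ is a prime power. Suitable designs also exist for all sufficiently large $q$ when $k$ is fixed (Theorem 1).
- For $q\ge3$ and $k>q$, no pair of designs meets the bound (Theorem 2). The range of the construction is therefore exact for prime powers $q\ge3$.
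- For $k\ge3$, moving between two SPC designs has a load that does not vanish as $q$ grows, even with coding (Theorem 3).
- For fixed $k\ge3$, our designs also asymptotically minimize the total download (Theorem 4).
- For $k\ge3$, there is an infinite sequence of designs, starting at a large enough order, in which every step costs less than twice the lower bound (Theorem 5).

## III. Preliminaries

### A. Latin designs

Let $k,q\ge2$ and let $\Sigma$ be an alphabet of size $q$. For a word $x$, we write $x[i\to a]$ for the word obtained by setting its $i$-th coordinate to $a$. A *line* is a set of words obtained by fixing all coordinates but one. Distances are Hamming distances.

**Definition 1.** A *$(k,q)$ design* is a set $C\subseteq\Sigma^k$ that meets every line exactly once. Its points are its $N=q^{k-1}$ words, and its blocks are $B_{i,a}=\{c\in C:c_i=a\}$.

For each $i$, the blocks $B_{i,a}$ form a parallel class. Such a set $C$ is also called a Latin hypercube, or an MDS code of distance two.

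If $\Sigma$ is an abelian group, the words with sum zero form the *SPC design* over $\Sigma$. For $\Sigma=\mathbb Z_q$ this is the design of [1], with the last symbol negated.

### B. The Shuffle protocol

The data set is split into equal files indexed by $C$. Server $U_{i,a}$ stores the files in $B_{i,a}$.

**Lemma 1.** The single-job protocol of [1] runs on every $(k,q)$ design, with Shuffle load $\frac1{k-1}\left(1-\frac1q\right)$.

*Proof.* This is the argument of [1]. A word $x\notin C$ defines a group of servers $U_{1,x_1},\dots,U_{k,x_k}$. The word of $C$ on the line through $x$ in direction $i$ indexes a file stored by every member except $U_{i,x_i}$.

By [1, Lemma 2], if each of $k$ servers misses one $B$-bit value known to the others, they can exchange these values using $kB/(k-1)$ bits. The value that $U_{i,a}$ needs from a file $c$ is delivered exactly once, in the group $c[i\to a]$. Hence the uncoded load $1-1/q$ is divided by $k-1$. ∎

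## IV. Single-Step Case

### A. Overview of the method

We label the new servers by an extra symbol $\infty$. A file whose word contains $\infty$ must be broadcast in any case, and old servers can overhear it. We therefore want every other word of the new design to be a word of the old one. We arrange this with a nested sequence of MDS codes, whose successive layers are alternately kept and discarded.

### B. Problem formulation

Put $\Sigma'=\Sigma\cup\{\infty\}$ and $N'=(q+1)^{k-1}$. Symbols of $\Sigma$, and words of $\Sigma^k$, are called *finite*. Let $C$ be a $(k,q)$ design on $\Sigma$, and let $C'$ be a $(k,q+1)$ design on $\Sigma'$. Since $C'$ is arbitrary, relabeling the servers within a class is allowed.

The data set consists of $n$ arbitrary one-bit records. Each record has an *old word* in $C$, and each word of $C$ has $n/N$ records. A migration protocol first gives each record a *new word* in $C'$, independently of the data, with $n/N'$ records per word.

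The new servers $U_{i,\infty}$ start empty. The servers broadcast a fixed number of bits on a shared link, with any coding and any number of rounds. Each server must then recover its new files exactly from the broadcasts and its old files.

**Definition 2.** The *migration load* $M(C,C')$ is the infimum, over $n$ and over protocols, of the number of broadcast bits divided by $n$.

**Definition 3.** The design $C'$ is a *prolongation* of $C$ if $C'\cap\Sigma^k\subseteq C$.

The next lemma is proved in the Appendix.

**Lemma 2.** Let
$$\alpha=\frac{|C'\setminus\Sigma^k|}{N'},\qquad \beta=\frac{|(C'\cap\Sigma^k)\setminus C|}{N'}.$$
Then
$$\alpha+\frac{\beta}{k+1}\ \le\ M(C,C')\ \le\ \alpha+\beta=1-\frac{|C\cap C'|}{N'}.$$

Here $\alpha$ is the fraction of the data held by the new servers. Thus broadcasting that much suffices exactly when $C'$ is a prolongation of $C$. The value of $\alpha$ hardly depends on the design.

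**Lemma 3.** Let $e_0=1$ if $(\infty,\dots,\infty)\in C'$, and let $e_0=0$ otherwise. Then
$$|C'\cap\Sigma^k|=\frac{q^k}{q+1}+(-1)^k\left(e_0-\frac1{q+1}\right).\tag{1}$$
In particular, this number is the floor or the ceiling of $q^k/(q+1)$.

*Proof.* Let $e_j$ count the words of $C'$ whose finite coordinates are exactly the first $j$. Consider the $q^{j-1}$ lines in direction $j$ whose earlier coordinates are finite and whose later coordinates are $\infty$. Each contains one word of $C'$, so $e_j+e_{j-1}=q^{j-1}$. Equivalently,
$$e_j-\frac{q^j}{q+1}=-\left(e_{j-1}-\frac{q^{j-1}}{q+1}\right).$$
Iterating gives (1), whose last term has absolute value less than one. ∎

Lemmas 2 and 3 show that every pair of designs satisfies
$$M(C,C')\ \ge\ M^*(k,q):=1-\frac{\lceil q^k/(q+1)\rceil}{(q+1)^{k-1}}.\tag{2}$$
Equality holds if and only if $C'$ is a prolongation of $C$ and (1) equals the ceiling. Note that
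$$M^*(k,q)\le1-\left(\frac q{q+1}\right)^k\le\frac k{q+1}.$$

**Example 1.** Let $k=q=3$. The SPC design over $\mathbb Z_3$ consists of $000$, $111$, $222$ and the six permutations of $012$. Let $C'$ consist of the following sixteen words.

| Finite coordinates | Words |
|---|---|
| 3 | $000$ and the six permutations of $012$ |
| 2 | the three permutations of each of $11\infty$ and $22\infty$ |
| 1 | the three permutations of $0\infty\infty$ |

This is a $(3,4)$ design, and its seven finite words are old words. The cluster grows from 9 to 12 servers with load $9/16=M^*(3,3)$.

### C. From nested codes to protocol specification

**Definition 4.** A *flag* is a chain $F_1\subset F_2\subset\dots\subset F_k=\Sigma^k$ in which $F_j$ projects bijectively onto $\Sigma^j$ on every set of $j$ coordinates.

In a flag, $F_{k-1}$ is a $(k,q)$ design. Suppose that $x\in(\Sigma')^k$ has $s\ge1$ finite coordinates. Its *completion* $\hat x$ is the unique word of $F_s$ that agrees with $x$ on those coordinates.

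> **Algorithm 1: Enlargement protocol.**
>
> **Input:** A flag, and a data set placed according to $C=F_{k-1}$.
>
> 1. If $k$ is odd, let $F_0$ consist of one word of $F_1$. If $k$ is even, let $F_0=\emptyset$.
> 2. Define the *level* of $w\in\Sigma^k$ as $\ell(w)=\min\{j:w\in F_j\}$.
> 3. Put a word $x$ with $s\ge1$ finite coordinates in $C'$ if and only if $s-\ell(\hat x)$ is odd.
> 4. Put $(\infty,\dots,\infty)$ in $C'$ if and only if $k$ is even.
> 5. For each $c\in C\cap C'$, leave $n/N'$ records of file $c$ in place.
> 6. Divide the other records equally among the words of $C'\setminus C$. An old holder broadcasts each of them once. Every server keeps the records of its new files.

### D. Proof of correctness and migration load analysis

**Lemma 4.** The set $C'$ of Algorithm 1 is a $(k,q+1)$ design and a prolongation of $C$. Moreover, $M(C,C')=M^*(k,q)$.

*Proof.* Fix a line of $(\Sigma')^k$ in direction $i$. Let $x$ be its word with $x_i=\infty$, and let $s\le k-1$ be the number of finite coordinates of $x$.

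Suppose first that $s\ge1$, and put $w=\hat x$. Since $F_s\subset F_{s+1}$, the word $x[i\to w_i]$ also has completion $w$. Step 3 tests $s-\ell(w)$ for $x$ and $s+1-\ell(w)$ for $x[i\to w_i]$. Hence exactly one of these two words lies in $C'$.

Now let $a\in\Sigma\setminus\{w_i\}$. The completion of $x[i\to a]$ lies in $F_{s+1}$. It cannot lie in $F_s$, because it agrees with $w$ on $s$ coordinates and differs from $w$. Its level is therefore $s+1$, and step 3 rejects $x[i\to a]$. So the line contains exactly one word of $C'$.

Suppose next that $s=0$. If $k$ is even, then $x\in C'$, while the other words on the line have completions of level one and are rejected. If $k$ is odd, write $F_0=\{z\}$. The only word accepted is then $x[i\to z_i]$.

Thus $C'$ is a design. A finite word $x\in C'$ is its own completion, and $k-\ell(x)$ is odd. Hence $\ell(x)\le k-1$ and $x\in C$. Finally, step 4 makes the last term of (1) positive, so equality holds in (2). ∎

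For general alphabets we use the following special case of Keevash's partite decomposition theorem [13]. For fixed $m\ge t$ and all sufficiently large $q$, there is an orthogonal array of strength $t$ and index one with $m$ columns and $q$ symbols. That is, some subset of $\Sigma^m$ projects bijectively onto $\Sigma^t$ on every set of $t$ coordinates.

**Theorem 1.** There are designs with $M(C,C')=M^*(k,q)$ in each of the following cases.

- (a) $q$ is a prime power and $k\le q$. Here $C$ is the SPC design over $\mathbb F_q$.
- (b) No prime factor of $q$ is less than $k$. Here $C$ is the SPC design over $\mathbb Z_q$.
- (c) $q\ge q_0(k)$, for a suitable constant $q_0(k)$.
- (d) $q=2$ and $k\le4$.

*Proof.* In cases (a) and (b), the ring $\Sigma$ has elements $a_1,\dots,a_k$ whose pairwise differences are units. In (a) take any distinct elements, and in (b) take $a_i=i-1$. Put $v_i=\prod_{l\ne i}(a_i-a_l)^{-1}$ and
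$$F_j=\{(v_1f(a_1),\dots,v_kf(a_k)):f\in\Sigma[X],\ \deg f<j\}.$$
By Lagrange interpolation these sets form a flag. For $\deg f<k$, the same formula shows that $\sum_iv_if(a_i)$ is the coefficient of $X^{k-1}$ in $f$. Hence $F_{k-1}$ is the SPC design, and Lemma 4 applies.

For (c), take the orthogonal array above with $m=2k$ and $t=k$, and fix a symbol $0$. To obtain $F_j$, keep the words whose last $k-j$ coordinates are $0$ and restrict them to their first $k$ coordinates. These sets are nested. Any $j$ of the first $k$ coordinates, together with the $k-j$ fixed ones, determine a unique word of the array. So we have a flag, and Lemma 4 applies again.

For (d), the case $k=2$ is covered by (a). For $k=3,4$, let $C$ be the binary SPC design. Identify $\infty$ with $2$, and let $C'$ consist of the words with sum $2$ modulo $3$. Its finite words are the binary words of weight two, which lie in $C$. There are $3=\lceil8/3\rceil$ of them for $k=3$, and $6=\lceil16/3\rceil$ for $k=4$. ∎

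In cases (a) and (b), a server can test membership in $C'$ with one interpolation. Given $s$ finite coordinates, it finds the polynomial $f$ of degree less than $s$ with $v_if(a_i)=x_i$ on those coordinates. If $f\ne0$, the word belongs to $C'$ exactly when $\deg f\equiv s\pmod2$.

**Example 2.** Take $k=q=4$, as in one of the 16-server experiments of [1], but work over $\mathbb F_4$. The new design has the following words.

- The 48 quadratic and 4 constant polynomials give 52 finite words.
- The 12 polynomials of degree one give $4\cdot12$ words with one $\infty$.
- The constants give $6\cdot4$ words with two $\infty$'s.
- There is one word with four $\infty$'s.

The total is $125=5^3$, and the migration load is $73/125$.

### E. The limit on the number of classes

The condition $k\le q$ entered Theorem 1 through the choice of evaluation points. We now show that it is necessary for all designs with $q\ge3$. The last step of the proof is an instance of Delsarte's eigenvalue method [14].

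**Theorem 2.** Suppose that $q\ge3$ and $k>q$, or that $q=2$ and $k>4$. Then no $(k,q)$ design has a prolongation. Consequently, $M(C,C')>M^*(k,q)$ for every pair of designs.

*Proof.* Suppose that $C'$ is a prolongation of $C$. Fixing the last coordinate to a finite symbol in both designs, and then deleting that coordinate, gives a prolongation of length $k-1$. It therefore suffices to treat $k=q+1$ for $q\ge3$, and $k=5$ for $q=2$.

Let $D=C\setminus C'$. By Lemma 3,
$$|D|\ \ge\ q^{k-1}-\left\lceil\frac{q^k}{q+1}\right\rceil=\left\lfloor\frac{q^{k-1}}{q+1}\right\rfloor.\tag{3}$$

For $d\in D$, consider the word of $C'$ on the line through $d$ in direction $i$. If it were finite, it would lie in $C$ and hence equal $d$. Therefore
$$d[i\to\infty]\in C'\qquad\text{for all }d\in D\text{ and all }i.\tag{4}$$
If $d,d'\in D$ differed in exactly two coordinates $i$ and $j$, then $d[i\to\infty]$ and $d'[i\to\infty]$ would be distinct words of $C'$ on one line. Thus $D$ has minimum distance at least three.

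Consider the Hamming graph on $\Sigma^k$, in which words at distance one are adjacent. Words of $C$ have no neighbor in $C$. Each of the other $(q-1)q^{k-1}$ words has exactly $k$ neighbors in $C$, of which at most one is in $D$. Let $Y$ be the set of words outside $C$ that have no neighbor in $D$. Since the graph has degree $k(q-1)$,
$$|Y|=(q-1)\left(q^{k-1}-k|D|\right).\tag{5}$$
For $q=2$ and $k=5$, equations (3) and (5) give $|Y|\le16-25$, a contradiction.

Now let $k=q+1$. By (3) we have $k|D|\ge q^q-q$, so $|Y|\le q(q-1)$. Let $A$ be the adjacency matrix of the graph, and put $g=\mathbf 1_C-k\mathbf 1_D$. The neighbor counts above give
$$Ag=k\mathbf 1_Y,\qquad \langle g,Ag\rangle=0.$$

The eigenvalues of $A$ are $k(q-1)-qj$ for $0\le j\le k$. All are congruent to $-1$ modulo $q$, so none lies strictly between $-1$ and $q-1$. Hence $(A+I)(A-(q-1)I)$ is positive semidefinite. Evaluating its quadratic form at $g$ yields
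$$(q-1)\|g\|^2\ \le\ \|Ag\|^2\ =\ k^2|Y|\ \le\ (q+1)^2q(q-1).$$
On the other hand,
$$\|g\|^2=|C|+(q^2-1)|D|\ \ge\ q^q+(q-1)(q^q-q)=q\,(q^q-q+1).$$
Together these give $q^q\le q^2+3q$, which is false for $q\ge3$. ∎

Theorems 1 and 2 settle every prime power. The bound (2) can be met exactly when $k\le q$, or when $q=2$ and $k\le4$.

### F. Comparison with other schemes

The obvious alternative is to use an SPC design at both sizes. The following proof uses the self-correction argument of Blum, Luby and Rubinfeld [15].

**Theorem 3.** Let $k\ge3$. Let $C$ and $C'$ be SPC designs over abelian groups $G$ and $H$ of orders $q$ and $q+1$, with any labeling of the servers within each class. Then at least a sixth of the records change their word, and
$$M(C,C')\ge\frac1{6(k+1)}.$$

*Proof.* Identify $\Sigma$ with $G$ in each class so that $C=\{x:\sum_i x_i=0\}$. Then $C'=\{x:\sum_if_i(x_i)=0\}$ for some bijections $f_i:\Sigma'\to H$. Put $\delta=|C\setminus C'|/N$. At least a fraction $\delta$ of the records change their word, and Lemma 2 gives $M(C,C')\ge\delta/(k+1)$. It remains to show that $\delta\ge1/6$.

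Suppose that $\delta<1/6$. By averaging, we can fix $x_4,\dots,x_k$ and obtain a function $h:G\to H$ such that
$$f_1(x)+f_2(y)=h(x+y)$$
for all but at most a fraction $\delta$ of the pairs $(x,y)\in G^2$.

Fix $d\in G$. For more than $2/3$ of the pairs, this identity holds at both $(x+d,y)$ and $(x,y+d)$. For those pairs,
$$f_1(x+d)-f_1(x)=f_2(y+d)-f_2(y).$$
Fixing a suitable $y$ gives a value $\varphi(d)$ such that $f_1(x+d)-f_1(x)=\varphi(d)$ for more than $2/3$ of all $x$.

Given $d$ and $d'$, some $x$ satisfies this relation simultaneously at $(x,d)$, $(x+d,d')$ and $(x,d+d')$. Hence $\varphi$ is a homomorphism. It is zero because $q$ and $q+1$ are coprime. For $d\ne0$ this contradicts the injectivity of $f_1$. ∎

For fixed $k$, keeping the SPC form therefore costs a factor $\Omega(q)$ more than the optimum.

### G. Total download

Algorithm 1 lets old servers overhear what is sent to the new ones. If every reception is charged, a record costs the distance between its old and new words. Let $W(C,C')$ be the least possible average of this distance over the records.

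The new servers alone account for $k/(q+1)$. The hypercube placement [16] uses all of $\Sigma^k$ and can be enlarged at exactly this cost, by changing each coordinate to $\infty$ independently with probability $1/(q+1)$. The next theorem shows that using $q$ times fewer files raises the cost by an asymptotic factor of $2-1/k$.

**Theorem 4.** For fixed $k\ge3$ and $q\to\infty$,
$$\min_{C,C'}W(C,C')=\frac{2k-1}{q}+O(q^{-2}).$$
Every prolongation attains this estimate.

*Proof.* Put $\theta=N/N'=1-(k-1)/q+O(q^{-2})$. We measure sets of records as fractions of the data set.

*Lower bound.* Call a record *free* if its new word agrees with its old word on every finite coordinate. Every other record is downloaded by at least one old server. Put $\delta=|C\setminus C'|/N$, and classify the free records by their new word.

- Those with no $\infty$ have total size at most $|C\cap C'|/N'=\theta(1-\delta)$.
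- Those with exactly one $\infty$ have old words outside $C'$, since the old and new words lie on one line. Their size is at most $\min\{\delta,\frac k{q+1}\}\le\theta\delta+(1-\theta)\frac k{q+1}$.
- Those with at least two $\infty$'s have size at most $\binom k2/(q+1)^2$, since any two coordinates of $C'$ are jointly uniform.

The sum is at most $\theta+O(q^{-2})$. Hence
$$W\ge\frac k{q+1}+1-\theta-O(q^{-2})=\frac{2k-1}q-O(q^{-2}).$$

*Upper bound.* Prolongations exist for all large $q$ by Theorem 1(c). Take one, and put $D=C\setminus C'$ and $E=C\cap C'$. The derivation of (4), and of the distance bound for $D$, applies to every prolongation. By Lemma 3,
$$\frac{|D|}N=\frac1q+O(q^{-2}),\qquad 1-\frac{|E|}{N'}=\frac kq+O(q^{-2}).\tag{6}$$

Each file in $E$ keeps an amount $1/N'$. Each file $d\in D$ is divided equally among its $k$ *children* $d[i\to\infty]$, at distance one. The children are all distinct, and for large $q$ none overflows.

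Pair the child $d[i\to\infty]$ with the $(k-1)(q-1)$ words of $C$ that differ from $d$ in coordinate $i$ and exactly one other coordinate. These words lie in $E$ and are at distance two from the child. Since $D$ has distance at least three, a word of $E$ is paired with at most one child for each ordered pair of coordinates. We may therefore send the amount
$$\min\left\{\frac{1/N-1/N'}{k(k-1)},\ \frac{1/N'-1/(kN)}{(k-1)(q-1)}\right\}=\frac{1+O(1/q)}{kqN}$$
along each of the $k(k-1)(q-1)|D|$ pairs.

We have now moved $1/q+O(q^{-2})$ at distance one and $(k-1)/q+O(q^{-2})$ at distance two. By (6), only $O(q^{-2})$ remains. We place it arbitrarily in the unfilled files, at distance at most $k$. ∎

## V. Multi-Step Case

The design produced by Algorithm 1 need not belong to a flag, so the algorithm cannot simply be repeated. For unlimited growth we build the designs from Latin squares.

We use Montgomery's theorem [17]: there is an absolute constant $q_1$ such that every Latin square of order $q\ge q_1$ has $q-1$ cells with distinct rows, distinct columns and distinct symbols.

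**Theorem 5.** For every $k\ge3$ there are $(k,q)$ designs $C_q$, one for each $q\ge q_1$, on nested alphabets, such that
$$M(C_q,C_{q+1})<2M^*(k,q)\qquad\text{for all }q\ge q_1.$$
For $k=3$, every step has load exactly $M^*(3,q)$.

*Proof.* We first treat $k=3$ by prolongation along a near-transversal (cf. [10]). Start with any $(3,q_1)$ design $T_{q_1}$. Given $T_q$, Montgomery's theorem supplies a set $D\subset T_q$ of $q-1$ words that pairwise differ in every coordinate. Let $x_0,y_0,z_0$ be the symbols that $D$ misses in the three coordinates. Define
$$T_{q+1}=(T_q\setminus D)\ \cup\ \{d[i\to\infty]:d\in D,\ 1\le i\le3\}\ \cup\ \{(x_0,\infty,\infty),(\infty,y_0,\infty),(\infty,\infty,z_0)\}.$$

In any two coordinates, every pair of symbols occurs exactly once. Finite pairs are inherited from $T_q$. A pair with one $\infty$ comes from $D$ or, if its finite symbol is the missed one, from one of the last three words. The pair $(\infty,\infty)$ also comes from one of those three words.

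Thus $T_{q+1}$ is a prolongation of $T_q$. It has $q^2-q+1=\lceil q^3/(q+1)\rceil$ finite words, so equality holds in (2). Rename $\infty$ as an ordinary symbol and continue.

For general $k$, write $x\circ y=z$ when $(x,y,z)\in T_q$. Let $C_q$ consist of the words with
$$x_k=(\cdots((x_1\circ x_2)\circ x_3)\cdots)\circ x_{k-1}.$$
This is a $(k,q)$ design, because $\circ$ is bijective in each argument.

For a uniform word of $C_q$, the input pair of each of the $k-2$ operations is uniform. Each operation therefore uses a word of $D$ with probability $(q-1)/q^2<1/(q+1)$. If none does, the word also belongs to $C_{q+1}$. With $\theta=(q/(q+1))^{k-1}$, Lemma 2 gives
$$M(C_q,C_{q+1})\le1-\theta+\theta\,\frac{k-2}{q+1}.$$
Finally,
$$M^*(k,q)\ \ge\ 1-\theta=\frac1{q+1}\sum_{j=0}^{k-2}\left(\frac q{q+1}\right)^j\ \ge\ \theta\,\frac{k-1}{q+1},$$
which proves the claim. ∎

## VI. Conclusions and Future Work

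For prime powers $q\ge k$, an SPC cluster over $\mathbb F_q$ can gain one server per class by broadcasting only what the new servers store. The enlarged cluster has the Shuffle load and file count prescribed by [1]. For $q\ge3$, no design permits this when $k>q$. In combinatorial terms, the construction extends the prolongation of Latin squares to every dimension.

Three questions remain open.

- We have not determined whether (2) can be met for every $q\ge k$ that is not a prime power.
- Where Theorem 2 applies, we have not determined the exact minimum load.
- For $k\ge4$, we do not know whether an infinite sequence of designs can meet (2) at every step. Theorem 5 comes within a factor of two.

## Appendix

### Proof of Lemma 2

For the upper bound, apply steps 5 and 6 of Algorithm 1, which make sense for any pair of designs. They broadcast a fraction $1-|C\cap C'|/N'=\alpha+\beta$ of the records.

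The lower bound is the standard acyclic argument from index coding [18]. Fix a protocol that broadcasts $b$ bits. Order the servers with the new ones first, followed by the old ones in uniformly random order. Call a record *exposed* if some server of its new word precedes all $k$ servers of its old word.

For any fixed order, the broadcasts and the unexposed records determine the whole data set. To see this, run the decoders in that order. Each record in a server's old files is either unexposed or has already been decoded by an earlier server. Thus every decoder can be run, and every record is recovered. Since the records are arbitrary bits, at most $b$ of them are exposed.

A record whose new word contains $\infty$ is always exposed. If its new word is finite and lies outside $C$, then some server of that word is not among its $k$ old holders. That server precedes all of them with probability $1/(k+1)$. Taking expectations gives
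$$b\ge n\left(\alpha+\frac{\beta}{k+1}\right).\qquad∎$$
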